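\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Batch Forming And Oracle Complexity]{Oracle Complexity of Nonconvex Finite Sums under Convex Noise Models: Optimal Batch Forming And Varying Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
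We study smooth nonconvex finite sums whose gradient noise has its Gram matrix in an arbitrary known compact, convex, downward closed set. We prove that stochastic gradient descent with the best (possibly biased) batch forming scheme is minimax optimal among all randomized algorithms for finding approximate stationary points, up to universal constants in the number of queries and in the accuracy. When the increments of the noise obey constraints of the same kind, we express the complexity through optimal batch sizes, up to a logarithmic factor in the accuracy. The upper bounds hold on Riemannian manifolds, and the lower bounds hold in Euclidean spaces of large dimension.
\end{abstract}

\maketitle

\section{Background}

\subsection{Wu's theorem}
A retraction on a manifold $\M$ is a $C^2$ map $R:T\M\to\M$ with $R_x(0)=x$ and $dR_x(0)=\mathrm{id}$ for all $x$. Extending a theorem of Bonnabel \cite{Bonnabel}, Wu showed that a Riemannian stochastic gradient descent may change its source of randomness at every step.

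\begin{theorem}\cite[Theorem 2.4]{Wu}\label{THM-Wu}
Let $F$ be a $C^1$ function on a connected Riemannian manifold with a retraction $R$. Let $\omega_0,\omega_1,\dots$ be independent random variables, possibly with values in different spaces, and let $H_t(\bullet,\omega_t)$ be jointly measurable random vector fields with mean $\nabla F$. Fix $x_0$ and put $x_{t+1}=R_{x_t}(-\gamma_tH_t(x_t,\omega_t))$. Suppose that
\begin{enumerate}
\item $0<\gamma_t\le1$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$,
\item the iterates stay in a compact set on which all $H_t$ are bounded by a constant $A$, and on which $\nabla F$ is $R$-Lipschitz up to radius $A$ in the sense of \cite[Definition 2.1]{Wu}.
\end{enumerate}
Then, with probability one, $F(x_t)$ has a limit and $\|\nabla F(x_t)\|\to0$.
\end{theorem}

Thus one is free to vary the batch sizes and to use any unbiased rule for forming batches. Theorem \ref{THM-Wu} does not say how much can be gained from this freedom, or whether some other algorithm could gain more.

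\subsection{Batch forming and oracle complexity}
Stratified \cite{ZZ}, antithetic \cite{LX} and determinantal \cite{BGL} batches use known relations among the samples to reduce the variance. Upper bounds for nonconvex finite sums are available for arbitrary samplings \cite{HR} and for samples arranged in groups \cite{SCR}.

The known lower bounds concern particular assumptions on the size of the noise. Finding a point with $\|\nabla F\|\le\ve$ takes on the order of $\ve^{-2}$ exact gradients \cite{CDHS}. Arjevani et al.\ \cite{ACDFSW} proved that the order is $\ve^{-4}$ under bounded variance, and $\ve^{-3}$ if the sample gradients are also Lipschitz in mean square. These orders are attained in \cite{GL} and \cite{FLLZ}. Recently, Peng, Tang and Jia \cite{PTJ} proved that the order is $N+\sqrt N\ve^{-2}$ for sums of $N$ individually smooth functions. They also report concurrent work of Jin on bounded noise. None of these bounds applies when the algorithm knows, for instance, that nearby data points have nearby gradients. Nonstandard batch forming is designed for exactly such situations.

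\subsection{Contributions}
We describe what is known in advance about the noise of $N$ samples by a \emph{noise class}, which is any compact, convex, downward closed set $\K$ of Gram matrices. Let $b(\K,\tau)$ be the least batch size with which some batch forming scheme estimates the gradient with root mean square error $\tau$. The cost function has smoothness constant $L$ and initial gap at most $\Delta$, and $\ve$ is at most a small constant times $\sqrt{L\Delta}$.
\begin{enumerate}
\item For every noise class, the minimax number of queries is $L\Delta\ve^{-2}\,b(\K,\ve)$, up to universal constant factors in this number and in $\ve$. It is attained by plain stochastic gradient descent with the best batch forming scheme (Theorem \ref{THM-fixed}).
\item Suppose in addition that the increments of the noise over distance $r$ lie in a noise class $\K_r$, as in Assumption \ref{ass-model} below. Then the complexity is
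\[
\max\Big\{b(\K,\ve),\ \sup_{\ve/L\le r\le\Delta/\ve}\frac{\Delta}{\ve r}\,b(\K_r,\ve)\Big\},
\]
up to a factor $2$ in this number and a logarithmic factor in $\ve$. It is attained by a variance-reduced descent whose batch size varies with the binary expansion of the iteration number (Theorem \ref{THM-varying}).
\item We estimate the optimal batch size for Lipschitz noise on every finite data set in $\R^m$, up to factors depending on $m$, and bound it for every bounded kernel (Proposition \ref{prop-sizes}). For fine grids of dimension $m\ge3$, the exponents $4$ and $3$ of \cite{ACDFSW} become exactly $2+\frac{2m}{m+2}$ and $1+\frac{2m}{m+2}$. For bounded kernels they are at most $3$ and $2$, the latter up to logarithms, in all dimensions (Corollary \ref{cor-rates}).
\end{enumerate}

The main idea is a duality. If no scheme of size $b$ is accurate, then a single admissible noise family has all affine hulls of $b$ of its members far from the origin. After a random rotation, this family hides a descent direction from every algorithm. We then build a chain of hidden directions whose noise is everywhere a linear image of that one family, so that it satisfies the given constraints whatever they are.

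Several ingredients are borrowed. Chains with random rotations and radial maps come from \cite{CDHS}, and smooth cutoffs that localize the noise come from \cite{ACDFSW}. The closest construction is that of \cite{PTJ}, which hides one direction per stage behind a threshold gate by means of a specific table of random signs. The estimator in Theorem \ref{THM-varying} is a nested variance reduction \cite{ZXG} on a binary tree, as used for differential privacy in \cite{AFKT,ABGGMU}.

We count only oracle queries, and do not claim that an optimal scheme can be computed efficiently in general. Our schemes may have negative weights and, unlike those of \cite{Wu}, may be biased. The lower bounds need a dimension that grows with $N$ and $1/\ve$.

\section{Complexity Theorems}\label{sec-THM}

This section contains the statements. All proofs are deferred to Section \ref{sec-proofs}.

\subsection{Noise classes and batch forming schemes}
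Let $\Omega=\{1,\dots,N\}$, and let $\mu\in\R^N$ be a probability vector with positive entries. For a family $\xi=(\xi_i)_{i\in\Omega}$ in an inner product space and $w\in\R^N$, write
\[
\Gr(\xi)=(\ip{\xi_i}{\xi_j})_{i,j\in\Omega},\qquad w\cdot\xi=\sum_iw_i\xi_i,\qquad\text{so that}\quad\|w\cdot\xi\|^2=w^\top\Gr(\xi)w.
\]
The symbol $\preceq$ denotes the positive semidefinite order.

\begin{definition}
A \emph{noise class} is a nonempty compact convex set $\K$ of positive semidefinite $N\times N$ matrices $K$ with $K\mu=0$ that is downward closed: $0\preceq K'\preceq K\in\K$ implies $K'\in\K$.
\end{definition}

Equivalently, a noise class is a closed and bounded condition on families with $\mu\cdot\xi=0$ that is preserved by linear contractions and by the mixtures $(\sqrt\lambda\,\xi_i,\sqrt{1-\lambda}\,\xi_i')$. Examples are bounds on the variance, on a moment of order $p\ge2$, on each $\|\xi_i\|$, on each $\|\xi_i-\xi_j\|$, or on the operator norm of the covariance. One may intersect these, and add bounds on the variances within strata or on $\|\xi_i+\xi_j\|$ for antithetic pairs. Moment bounds of order $p<2$ are not convex and are not covered.

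\begin{definition}
A \emph{weight vector} is a vector $w\in\R^N$ whose entries sum to $1$. A \emph{batch forming scheme of size $b$} is a random weight vector that takes finitely many values, each with at most $b$ nonzero entries. Its \emph{error} on a noise class $\K$ is $\max_{K\in\K}(\E\,w^\top Kw)^{1/2}$. It is \emph{unbiased} if $\E w=\mu$. For $\tau>0$, the \emph{optimal batch size} $b(\K,\tau)$ is the least size of a scheme with error at most $\tau$ on $\K$.
\end{definition}

The full batch $w=\mu$ has error $0$, so $1\le b(\K,\tau)\le N$. On a finite sample space, the three schemes treated in \cite[Section 2.3]{Wu} are unbiased schemes in this sense.

\subsection{Two complexity theorems}
Fix $L,\Delta>0$ and a \emph{noise model} as follows.

\begin{assumption}\label{ass-model}
$\{\K_r\}_{0<r\le\infty}$ are noise classes with $(r/s)^2\K_s\subset\K_r\subset\K_s\subset4\K_\infty$ for $0<r\le s<\infty$.
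\end{assumption}

The class $\K_\infty$ will constrain the noise, and $\K_r$ its increments over distance $r$. The inclusions say that the permitted increments grow with the distance, at most linearly, up to twice the permitted noise.

\begin{assumption}\label{ass-problem}
\begin{enumerate}
\item $\M$ is a Riemannian manifold with a retraction $R$ and a point $x_0$.
\item $F:\M\to\R$ is $C^1$, $F(x_0)-\inf F\le\Delta$ and, for all $x\in\M$ and $v\in T_x\M$,
\begin{equation}\label{eq-descent}
F(R_x(v))\le F(x)+\ip{\nabla F(x)}{v}+\tfrac L2\|v\|^2.
\end{equation}
\item $H(x)=(H(x,i))_{i\in\Omega}$ is a family of vector fields whose noise $\xi(x)=(H(x,i)-\nabla F(x))_{i\in\Omega}$ satisfies $\Gr(\xi(x))\in\K_\infty$ for all $x$. In particular, $\mu\cdot H=\nabla F$.
\item If $P$ is the parallel transport along a piecewise $C^1$ curve from $y$ to $x$ of length at most $r<\infty$, then $\Gr(\xi(x)-P\xi(y))\in\K_r$.
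\end{enumerate}
\end{assumption}

Since $\Gr(\xi-\xi')\preceq2\Gr(\xi)+2\Gr(\xi')$, part (4) is automatic if $\K_r=4\K_\infty$ for all finite $r$. For the lower bounds we use a smaller family of problems and a stronger oracle.

\begin{definition}
A \emph{Euclidean problem} consists of $C^\infty$ functions $f_1,\dots,f_N$ on $\R^d$ such that $F=\sum\mu_if_i$ has an $L$-Lipschitz gradient and Assumption \ref{ass-problem} holds with $R_x(v)=x+v$, $x_0=0$ and $H(x,i)=\nabla f_i(x)$. A \emph{query} $(x,i)$ returns the value and all derivatives of $f_i$ at $x$. An algorithm knows $L$, $\Delta$, $\mu$ and the noise model. It chooses its queries and its output $\hat x$ as measurable functions of a random seed and the earlier answers. The \emph{complexity} $Q(\ve)$ is the least $n$ such that, for every $d$, some algorithm with at most $n$ queries achieves $\E\|\nabla F(\hat x)\|\le\ve$ on all Euclidean problems on $\R^d$.
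\end{definition}

From now on, $C\ge144$ denotes a universal constant, which is fixed in Section \ref{sec-lower}.

\begin{theorem}\label{THM-fixed}
Let $\K$ be a noise class. Put $\K_\infty=\K$, and $\K_r=4\K$ for finite $r$. We have the following conclusions.
\begin{enumerate}[1.]
\item Suppose that Assumption \ref{ass-problem} holds. Let $\ve>0$ and $T=\lceil4L\Delta/\ve^2\rceil$. Let $w^0,w^1,\dots$ be independent copies of a scheme of size $b(\K,\ve/2)$ with error at most $\ve/2$ on $\K$, and put
\[
x_{t+1}=R_{x_t}\big(-\tfrac1L\,w^t\cdot H(x_t)\big).
\]
Then $\E\|\nabla F(\hat x)\|\le\ve$ for $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.
\item For $0<\ve\le\sqrt{L\Delta}/C$,
\[
\frac{L\Delta}{C^2\ve^2}\,b(\K,C\ve)\le Q(\ve)\le\frac{5L\Delta}{\ve^2}\,b(\K,\ve/2).
\]
\end{enumerate}
\end{theorem}

So, if any algorithm guarantees accuracy $\ve\le\sqrt{L\Delta}/C$ with $n$ queries, then stochastic gradient descent guarantees accuracy $2C\ve$ with $2n$ sample gradients. For a general noise model and $0<\tau\le\sqrt{L\Delta}$, define
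\[
\Phi(\tau)=\max\Big\{b(\K_\infty,\tau),\ \sup_{\tau/L\le r\le\Delta/\tau}\frac{\Delta}{\tau r}\,b(\K_r,\tau)\Big\}.
\]

\begin{theorem}\label{THM-varying}
Suppose that Assumption \ref{ass-model} holds and that $0<\ve\le\sqrt{L\Delta}$. Put $T=\lceil8L\Delta/\ve^2\rceil$, $\ell=\lceil\log_2T\rceil$, $h=\ve/(2L)$ and $r_l=2^l\ve/L$. We have the following conclusions.
\begin{enumerate}[1.]
\item Further assume that
\begin{enumerate}[(a)]
\item Assumption \ref{ass-problem} holds, and the curve $s\mapsto R_x(sv)$, $0\le s\le1$, has length at most $2h$ whenever $\|v\|\le h$,
\item $\tau_0,\dots,\tau_{\ell-1}$ are positive numbers with sum at most $\ve/8$,
\item for $1\le t<T$, $2^{l(t)}$ is the largest power of $2$ dividing $t$, and $t'=t-2^{l(t)}$,
\item $w^0,\dots,w^{T-1}$ are independent schemes of the least possible sizes such that $w^0$ has error at most $\ve/8$ on $\K_\infty$ and, for $t\ge1$, $w^t$ has error at most $\tau_{l(t)}$ on $\K_{r_{l(t)}}$,
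\item $g_0=w^0\cdot H(x_0)$ and
\[
g_t=P_tg_{t'}+w^t\cdot\big(H(x_t)-P_tH(x_{t'})\big)\ \ (t\ge1),\qquad x_{t+1}=R_{x_t}\Big(-h\frac{g_t}{\|g_t\|}\Big)\ \ (t\ge0),
\]
where $0/0=0$ and $P_t$ is the parallel transport along the retraction curves joining $x_{t'},\dots,x_t$.
\end{enumerate}
Then $\E\|\nabla F(\hat x)\|\le\ve$ for $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$. The number of sample gradients used is at most
\begin{equation}\label{eq-cost}
b(\K_\infty,\ve/8)+16\sum_{l=0}^{\ell-1}\frac{\Delta}{\ve r_l}\,b(\K_{r_l},\tau_l).
\end{equation}
\item If $\ve\le\sqrt{L\Delta}/C$, then
\[
\Phi(C\ve)\le Q(\ve)\le2\,\Phi\Big(\frac{\ve}{16\ell}\Big).
\]
\end{enumerate}
\end{theorem}

The length condition in (a) holds for the exponential map of any complete manifold. We do not claim that the factor $\ell$ is the best possible. It disappears in most cases of Corollary \ref{cor-rates} below.

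\subsection{Optimal batch sizes}
Both theorems reduce optimization to estimating the mean of a single family of vectors. We now treat this problem for three noise classes.

\begin{proposition}\label{prop-sizes}
In each case below, let $\K$ consist of the matrices $\Gr(\xi)$ of all families with $\mu\cdot\xi=0$ that satisfy the stated condition. Let $\tau>0$.
\begin{enumerate}[1.]
\item (Bounded noise.) Let $\mu$ be uniform, and require $\|\xi_i\|\le1$. Then
\[
(\tau^2+1/N)^{-1}\le b(\K,\tau)\le\min\{N,\lceil\tau^{-2}\rceil\}.
\]
\item (Lipschitz noise.) Fix any distinct data points $z_1,\dots,z_N\in\R^m$, and require $\|\xi_i-\xi_j\|\le\|z_i-z_j\|$. Let $q(k)$ be the minimum of $\sum_i\mu_i\,\dist(z_i,Z)$ over nonempty sets $Z$ of at most $k$ data points. Let $\kappa(\tau)=\min\{k\ge1:q(k)\le\tau\sqrt k\}$ and $C_m=144\cdot49^m$. Then
\[
\tfrac12\kappa(C_m\tau)\le b(\K,\tau)\le2\kappa(\tau),
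\]
and the upper bound is achieved by an unbiased scheme.
\item (Bounded kernels.) Fix any vectors $\phi_1,\dots,\phi_N$ in the unit ball of a Hilbert space. Require $\xi_i=\Lambda(\phi_i-\mu\cdot\phi)$ for some linear map $\Lambda$ of Hilbert--Schmidt norm at most $1$. Then $b(\K,\tau)\le2+2/\tau$.
\end{enumerate}
\end{proposition}

Part 1 is classical. Part 2 uses Bakhvalov's method of disjoint bumps \cite{Bakhvalov}. Related bounds in terms of quantization errors appear in \cite{CDMR}, and a similar sampling rule appears in \cite{Axiotis}. The order $1/\tau$ in part 3 is familiar from balanced designs \cite{HSSZ}. We derive it from the duality and the greedy argument of Siegel and Xu \cite{SX}.

A noise class $\K$ gives two natural noise models with $\K_\infty=\K$. The \emph{rough model} has $\K_r=4\K$, and the \emph{smooth model} has $\K_r=\min\{2,r\}^2\K$. By Jensen's inequality, a $C^1$ noise obeys the smooth model if the Gram matrices of $\xi$ and of its covariant derivatives along unit vectors lie in $\K$.

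\begin{corollary}\label{cor-rates}
Let $L=\Delta=1$, $0<\ve\le1/C$ and $\beta,\Gamma>0$. All implied constants depend only on $\beta$ and $\Gamma$.
\begin{enumerate}[1.]
\item Suppose that $b(\K,\tau)\le\Gamma\tau^{-\beta}$ for $0<\tau\le1$. In the rough model, $Q(\ve)\lesssim\ve^{-2-\beta}$. In the smooth model, $Q(\ve)\lesssim\ve^{-\max\{2,1+\beta\}}$ if $\beta\ne1$, and $Q(\ve)\lesssim\ve^{-2}\log^2(1/\ve)$ if $\beta=1$.
\item Suppose that $b(\K,\tau)\ge\Gamma^{-1}\tau^{-\beta}$ for $\ve\le\tau\le1$. Then $Q(\ve)\gtrsim\ve^{-2-\beta}$ in the rough model, and $Q(\ve)\gtrsim\ve^{-\max\{2,1+\beta\}}$ in the smooth model.
\item Let $\mu$ be uniform and $N\ge\ve^{-2}$. For bounded noise, both hypotheses hold with $\beta=\Gamma=2$. For Lipschitz noise on the grid $\{\frac1n,\frac2n,\dots,1\}^m$, where $N=n^m$, both hold with $\beta=\frac{2m}{m+2}$ and with $\Gamma$ depending only on $m$.
\item For bounded kernels, the hypothesis of part 1 holds with $\beta=1$ and $\Gamma=4$, for all $N$ and $\mu$.
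\end{enumerate}
\end{corollary}

Bounded noise gives back the known exponents $4$ and $3$. In the smooth model of any bounded kernel, an average of $O(\log^2(1/\ve))$ sample gradients per step does the work of the exact gradient.

\section{Proofs}\label{sec-proofs}

\subsection{The proofs of the upper bounds}
Our schemes take finitely many values, so no question of measurability arises here.

\begin{proof}[Proof of the upper bounds in Theorem \ref{THM-fixed}]
Since the weights sum to $1$, we have $w^t\cdot H(x_t)=\nabla F(x_t)+e_t$ with $e_t=w^t\cdot\xi(x_t)$. Since $w^t$ is independent of $x_t$, $\E\|e_t\|^2\le\ve^2/4$. Inequality \eqref{eq-descent} gives
\[
F(x_{t+1})\le F(x_t)-\tfrac1{2L}\|\nabla F(x_t)\|^2+\tfrac1{2L}\|e_t\|^2.
\]
Summing over $t<T$, we get $\E\|\nabla F(\hat x)\|^2\le2L\Delta/T+\ve^2/4\le\ve^2$. This is conclusion 1. The upper bound in conclusion 2 follows because $T\le5L\Delta/\ve^2$ there.
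\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{THM-varying}]
Let $e_t=g_t-\nabla F(x_t)$. Then $\E\|e_0\|\le\ve/8$ and, for $t\ge1$,
\[
e_t=P_te_{t'}+w^t\cdot\big(\xi(x_t)-P_t\xi(x_{t'})\big).
\]
The curve defining $P_t$ is independent of $w^t$ and has length at most $2^{l(t)}\cdot2h=r_{l(t)}$. As $P_t$ is an isometry, $\E\|e_t\|\le\E\|e_{t'}\|+\tau_{l(t)}$. Passing from $t$ to $t'$ erases the lowest nonzero binary digit. So each $\tau_l$ occurs at most once when we iterate, and $\E\|e_t\|\le\ve/4$ for all $t<T$.

We have $\ip{\nabla F(x_t)}{g_t/\|g_t\|}\ge\|g_t\|-\|e_t\|\ge\|\nabla F(x_t)\|-2\|e_t\|$, also when $g_t=0$. Hence
\[
F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|e_t\|+\tfrac L2h^2.
\]
Summing gives $\E\|\nabla F(\hat x)\|\le\frac{\Delta}{hT}+\frac\ve2+\frac{Lh}2\le\ve$.

At most $(T-1)/2^l\le8\Delta/(\ve r_l)$ steps have $l(t)=l$, and each uses at most $2b(\K_{r_l},\tau_l)$ sample gradients. This proves \eqref{eq-cost}. Finally, take all $\tau_l$ equal to $\tau=\ve/(16\ell)$. For $l<\ell$ we have $2^l\le T-1$, so $\tau/L\le r_l\le8\Delta/\ve\le\Delta/\tau$. Also $16\Delta/(\ve r_l)=\Delta/(\ell\tau r_l)$. Thus \eqref{eq-cost} is at most $2\Phi(\tau)$.
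\end{proof}

\subsection{The proofs of the lower bounds}\label{sec-lower}
We begin with the duality.

\begin{lemma}\label{lemma-duality}
For every noise class $\K$ and $\tau>0$, there is a $K\in\K$ such that $w^\top Kw\ge\tau^2$ for all weight vectors $w$ with fewer than $b(\K,\tau)$ nonzero entries.
\end{lemma}

\begin{proof}
If $b(\K,\tau)=1$, there is no such $w$. Otherwise, let $\mathcal W$ be the convex hull of the matrices $ww^\top$ for these $w$. Every $W\in\mathcal W$ equals $\E\,ww^\top$ for a scheme of size less than $b(\K,\tau)$. So $\max_{K\in\K}\mathrm{tr}(KW)>\tau^2$. For a continuous bilinear function on a product of two convex sets, the first of which is compact, the maximum over the first set commutes with the infimum over the second \cite{Sion}. Hence $\max_{K\in\K}\inf_{W\in\mathcal W}\mathrm{tr}(KW)\ge\tau^2$.
\end{proof}

For the next four lemmas, fix an integer $1\le B\le N$ and vectors $\zeta_1,\dots,\zeta_N\in\R^N$ such that
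\begin{equation}\label{eq-zeta}
\mu\cdot\zeta=0,\qquad\|w\cdot\zeta\|\ge8\ \text{ for all weight vectors $w$ with fewer than $B$ nonzero entries.}
\end{equation}

\begin{lemma}\label{lemma-hiding}
Let $D>N$, let $U:\R\times\R^N\to\R^D$ be a uniformly random linear isometric embedding, and let $u=U(1,0)$. Consider a procedure whose other inputs are independent of $U$. It adaptively chooses fewer than $B$ indices $i$, learns $U(1,\zeta_i)$ for each, and returns $v\in\R^D$ with $\|v\|\le1$. Then $\ip uv\ge\frac14$ with probability at most $e^{-(D-N)/128}$.
\end{lemma}

\begin{proof}
Condition on the other inputs. Fix a sequence of fewer than $B$ indices, and let $V$ be the span of the corresponding vectors $(1,\zeta_i)$. The event that the procedure chooses exactly this sequence is determined by $U|_V$. On this event, so is $v$.

Write $(1,0)=e+e'$ with $e\in V$ and $e'\perp V$. By \eqref{eq-zeta}, every $(s,z)\in V$ satisfies $\|z\|\ge8|s|$. Hence $\|e\|\le\frac18$, and $\ip uv\ge\frac14$ implies $\ip{Ue'}{v}\ge\frac18$. Given $U|_V$, the vector $Ue'$ is uniformly distributed on the sphere of radius $\|e'\|\le1$ in $(UV)^\perp$, a space of dimension at least $D-N$. A coordinate of a uniform unit vector in $\R^n$ is at least $s\in(0,1)$ with probability at most $e^{-ns^2/2}$ \cite[Lemma 2.2]{Ball}. So the conditional probability of $\ip{Ue'}v\ge\frac18$ is at most $e^{-(D-N)/128}$. The events belonging to the different sequences partition the probability space, and the lemma follows.
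\end{proof}

Now we construct the chain. Fix once and for all two $C^\infty$ functions $\psi,\chi:\R\to[0,1]$. Here $\psi$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, while $\chi$ is equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\rho(y)=y/\sqrt{1+\|y\|^2}$.

Let $S\ge1$ be an integer and $D=N+\lceil128\log(2S^2B)\rceil$. Let $U_1,\dots,U_S:\R\times\R^N\to\R^D$ be linear isometric embeddings, and write $U_j(s,z)=su_j+W_jz$. For $x=(x^1,\dots,x^S)\in(\R^D)^S$, define
\[
p_j=\ip{u_j}{\rho(x^j)}\in(-1,1),\qquad a_1=1,\qquad a_j=\psi(p_{j-1})\ \ (j\ge2),\qquad A_j=\sum_{k=j}^Sa_k,
\]
and
\begin{equation}\label{eq-chain}
F(x)=\frac{\|x\|^2}8-\sum_{j=1}^Sa_j(1+p_j),\qquad G(x)=\sum_{j=1}^Sa_j\,\chi(A_j)\,W_j^\top\rho(x^j),\qquad f_i=F-\ip{\zeta_i}{G}.
\end{equation}
Then $\sum\mu_if_i=F$ and $F(0)-\inf F\le2S$. The noise is $\nabla f_i-\nabla F=-(dG)^\top\zeta_i$.

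\begin{lemma}\label{lemma-smooth}
There is a universal constant $C_0\ge1$ such that $\nabla F$ is $C_0$-Lipschitz and, in the operator norm, $dG$ is bounded by $C_0$ and is $C_0$-Lipschitz.
\end{lemma}

\begin{proof}
Fix $x$ and a unit vector $v=(v^1,\dots,v^S)$. Dots denote derivatives along $x+sv$ at $s=0$, and implied constants depend only on $\psi$ and $\chi$. We have $d\rho(y)=(\mathrm{id}-\rho(y)\rho(y)^\top)/\sqrt{1+\|y\|^2}$. It follows that the first two derivatives of $\rho(x^j)$, and hence of $p_j$, are bounded by $\|v^j\|$ and $3\|v^j\|^2$. With $v^0=0$, we get $\dot a_j=O(\|v^{j-1}\|)$ and $\ddot a_j=O(\|v^{j-1}\|^2)$. Therefore
\[
|\ddot F|\le\tfrac14+\sum_jO\big(\|v^{j-1}\|^2+\|v^j\|^2\big)=O(1).
\]

Next, let $I=\{j:A_j(x)\le2\}$. This is a final segment of $\{1,\dots,S\}$, and $\sum_{j\in I}a_j\le2$. The terms of $G$ with $j\notin I$ vanish near $x$. Since $\psi\ge0$ on $\R$, Taylor's theorem gives $(\psi')^2\le2\psi\sup|\psi''|$. Thus $\dot a_j=O(\sqrt{a_j}\,\|v^{j-1}\|)$ and, by the Cauchy--Schwarz inequality,
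\[
\sum_{j\in I}\big(a_j+|\dot a_j|+|\ddot a_j|\big)=O(1).
\]
In particular, $\dot A_j$ and $\ddot A_j$ are $O(1)$ for $j\in I$. So for $j\in I$ the vector $Y_j=\chi(A_j)W_j^\top\rho(x^j)$ and its first two derivatives are $O(1)$. The product rule, applied to $\sum_{j\in I}a_jY_j$, shows that $\dot G$ and $\ddot G$ are $O(1)$.

The operator norm of a symmetric matrix is the largest absolute value of its quadratic form on unit vectors. So the Hessians of $F$ and of $\ip zG$, for unit vectors $z$, have operator norm $O(1)$. This proves the lemma.
\end{proof}

We set $C=144C_0$.

\begin{lemma}\label{lemma-gradient}
If $p_S(x)<\frac12$, then $\|\nabla F(x)\|\ge\frac14$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $p_j<\frac12$, so that $a_j=1$. Write $y=x^j$, $u=u_j$, $p=p_j$ and $\lambda=\sqrt{1+\|y\|^2}$. The $j$-th block of $\nabla F(x)$ is
\[
g=\frac y4-\frac c\lambda\big(u-p\,\rho(y)\big),
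\]
where $c=1+\psi'(p_j)(1+p_{j+1})\ge1$ if $j<S$, and $c=1$ if $j=S$. Since $\ip uy=\lambda p$,
\[
\ip gy=\frac{\|y\|^2}4-\frac{cp}{\lambda^2},\qquad-\ip gu=\frac{c(1-p^2)}\lambda-\frac{\lambda p}4.
\]

Case 1: $p\le0$. If $\|y\|\ge1$, the first identity gives $\|g\|\ge\frac14$. If $\|y\|<1$, then $p^2\le\frac12$ and $\lambda\le\sqrt2$, and the second gives $\|g\|\ge1/(2\sqrt2)$.

Case 2: $0<p<\frac12$. Let $y'$ be the component of $y$ orthogonal to $u$. The component of $g$ orthogonal to $u$ is $(\frac14+cp/\lambda^2)y'$, so we are done if $\|y'\|\ge1$. Otherwise $\lambda^2(1-p^2)=1+\|y'\|^2<2$, whence $\lambda^2\le\frac83$. Then
\[
\|g\|\ge\frac1\lambda\Big(\frac34-\frac{\lambda^2}8\Big)\ge\frac5{12}\sqrt{\frac38}>\frac14.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma-progress}
Let $U_1,\dots,U_S$ be independent and uniformly random. For every algorithm that makes fewer than $SB$ queries to the functions \eqref{eq-chain}, the output satisfies $p_S(\hat x)<\frac14$ with probability at least $\frac12$.
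\end{lemma}

\begin{proof}
For $1\le J\le S$, define $f_i^J$ as $f_i$, but with the upper limit $S$ replaced by $J$ in the sums in \eqref{eq-chain} and in the definition of $A_j$. These functions have two properties.
\begin{enumerate}[(i)]
\item If $p_k(x)<\frac14$ for all $k\ge J$, then $f_i=f_i^J$ near $x$. Indeed, $a_k$ vanishes near $x$ for $k>J$.
\item $f_i^J$ is determined by $U_1,\dots,U_{J-1}$ and the vector $U_J(1,\zeta_i)$. Indeed, in $f_i^J$ we have $\chi(A_J)=\chi(a_J)=1$, so the terms involving $U_J$ add up to $-a_J\big(1+\ip{U_J(1,\zeta_i)}{\rho(x^J)}\big)$.
\end{enumerate}

We may assume that the algorithm makes exactly $SB-1$ queries. Together with its output, it produces $SB$ points. Divide them into $S$ consecutive rounds of $B$ points. Consider the simulated run in which the queries of round $J$ are answered using $f_i^J$.

Let $x$ be a point of round $J$ in this run. By (ii), it is computed from the seed, from $U_1,\dots,U_{J-1}$, and from fewer than $B$ adaptively chosen vectors $U_J(1,\zeta_i)$. For each $k\ge J$, apply Lemma \ref{lemma-hiding} to $U_k$ and $v=\rho(x^k)$, with no index chosen if $k>J$. It shows that $p_k(x)\ge\frac14$ with probability at most $1/(2S^2B)$.

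There are at most $S^2B$ pairs $(x,k)$. So, with probability at least $\frac12$, every point of every round $J$ satisfies the hypothesis of (i). On this event all simulated answers are the true ones. By induction on the queries, the true run with the same seed coincides with the simulated run. Its output lies in round $S$ and so has $p_S<\frac14$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{THM-fixed} and \ref{THM-varying}]
We bound $Q(\ve)$ below by each of the two terms in $\Phi(C\ve)$.

First, let $C\ve/L\le r\le\Delta/(C\ve)$ and $B=b(\K_r,C\ve)$. Take $K\in\K_r$ from Lemma \ref{lemma-duality} with $\tau=C\ve$, and choose $\zeta_1,\dots,\zeta_N\in\R^N$ with $\Gr(\zeta)=K/(18C_0\ve)^2$. Then \eqref{eq-zeta} holds, since $K\mu=0$ and $C=8\cdot18C_0$. Put $S=\lfloor\Delta/(18\ve r)\rfloor$. As $\Delta/(18\ve r)\ge8$, we have $S\ge\Delta/(36\ve r)\ge\Delta/(C\ve r)$. Define
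\[
\tilde f_i(x)=9\ve r\,f_i(x/r),\qquad\tilde F(x)=9\ve r\,F(x/r).
\]
We check that this is a Euclidean problem for all $U_1,\dots,U_S$. The gradient of $\tilde F$ has Lipschitz constant at most $9C_0\ve/r\le L$, and the initial gap is at most $18\ve rS\le\Delta$. The noise is $\xi_i(x)=-9\ve\,dG(x/r)^\top\zeta_i$. For any linear map $M$ we have $\Gr(M\zeta)\preceq\|M\|^2\Gr(\zeta)$. So Lemma \ref{lemma-smooth} gives
\[
\Gr(\xi(x))\preceq\tfrac14K,\qquad\Gr(\xi(x)-\xi(y))\preceq\min\{1,s/r\}^2K\quad\text{if }\|x-y\|\le s.
\]
By Assumption \ref{ass-model}, the right-hand sides lie in $\K_\infty$ and $\K_s$. By downward closedness, so do the left-hand sides.

Now choose the $U_j$ at random. By Lemmas \ref{lemma-gradient} and \ref{lemma-progress}, any algorithm with fewer than $SB$ queries has $\E\|\nabla\tilde F(\hat x)\|\ge\frac12\cdot\frac{9\ve}4>\ve$. It therefore fails for some fixed choice of the $U_j$. Thus
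\begin{equation}\label{eq-lower}
Q(\ve)\ge SB\ge\frac\Delta{C\ve r}\,b(\K_r,C\ve).
\end{equation}

Second, let $B=b(\K_\infty,C\ve)$ and take $K\in\K_\infty$ from Lemma \ref{lemma-duality} with $\tau=C\ve$. Put $\gamma=C\ve/8$ and choose $\zeta$ with $\Gr(\zeta)=K/\gamma^2$, so that \eqref{eq-zeta} holds. With $D=N+128$ and $U$ as in Lemma \ref{lemma-hiding}, let
\[
f_i(x)=\tfrac L2\|x\|^2-\gamma\ip{U(1,\zeta_i)}x.
\]
The noise is constant with Gram matrix $K$, and the initial gap is $\gamma^2/(2L)\le\Delta$. So this is a Euclidean problem. Suppose that an algorithm makes fewer than $B$ queries. By Lemma \ref{lemma-hiding} with $v=\hat x/\|\hat x\|$, we have $\ip u{\hat x}\le\|\hat x\|/4$ with probability at least $\frac12$. In that case $\|\nabla F(\hat x)\|^2=\|L\hat x-\gamma u\|^2\ge\frac{15}{16}\gamma^2$. Hence $\E\|\nabla F(\hat x)\|\ge\gamma/4>\ve$, and $Q(\ve)\ge B$.

This proves that $Q(\ve)\ge\Phi(C\ve)$. The lower bound in Theorem \ref{THM-fixed} follows from \eqref{eq-lower} with $r=C\ve/L$, because $\K\subset4\K$.
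\end{proof}

\subsection{The proofs of Proposition \ref{prop-sizes} and Corollary \ref{cor-rates}}
In the next lemma we use the notation of part 2 of Proposition \ref{prop-sizes} and view $\mu$ as a measure on $\R^m$.

\begin{lemma}\label{lemma-bumps}
Let $b\ge1$ be an integer with $\theta:=q(2b)/(C_mb)>0$. Then there are $2b$ nonnegative $1$-Lipschitz functions on $\R^m$, each with $\mu$-integral at least $\theta$, no two of which are positive at the same point.
\end{lemma}

\begin{proof}
Let $\bar B(z,s)$ denote the closed ball. The \emph{bump} at $(z,s)$ is the function $\max\{0,2s-\|\bullet-z\|\}$. Its integral is at least $s\mu(\bar B(z,s))$. Say that two bumps \emph{overlap} if they are positive at a common point.

For a data point $z$, let $r(z)$ be the least $s>0$ with $s\mu(\bar B(z,s))\ge\theta$. Run through the data points in order of increasing $r(z)$, and keep $z$ if the bump at $(z,r(z))$ overlaps none of those kept earlier. If at least $2b$ points are kept, we are done.

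Otherwise, the set $Z$ of kept points satisfies $\int\dist(\bullet,Z)\,d\mu\ge q(2b)$, and $\dist(z,Z)<4r(z)$ for every data point $z$. For a data point $z\notin Z$, put
\[
s(z)=\tfrac14\dist(z,Z),\qquad\nu(z)=s(z)\,\mu(\bar B(z,s(z))).
\]
Since $s(z)<r(z)$, we have $\nu(z)<\theta$. Run through these points in order of decreasing $\nu(z)$, and select $z$ if the bump at $(z,s(z))$ overlaps none of those selected earlier. Every data point $y\notin Z$ can then be assigned to a selected $z$ with $\nu(y)\le\nu(z)$ and $\|y-z\|<2s(y)+2s(z)$. As $s$ is $\frac14$-Lipschitz, this implies $s(z)/3\le s(y)\le3s(z)$ and $\|y-z\|\le8s(z)$.

Among the points assigned to $z$, take a maximal subset with mutual distances greater than $s(z)/3$. By comparing volumes, it has at most $49^m$ elements. The balls $\bar B(y,s(y))$ around its elements cover all points assigned to $z$, and each has measure $\nu(y)/s(y)\le3\nu(z)/s(z)$. The assigned points lie within $12s(z)$ of $Z$. So they contribute at most $36\cdot49^m\nu(z)$ to $\int\dist(\bullet,Z)\,d\mu$. It follows that
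\[
\sum_{z\text{ selected}}\nu(z)\ge\frac{q(2b)}{36\cdot49^m}=4b\theta.
\]
Every term is less than $\theta$. So we can successively form $2b$ disjoint groups of selected points, each with total $\nu$ in $[\theta,2\theta)$. For each group, take the maximum of its bumps. It is $1$-Lipschitz and equals their sum, so its integral is at least $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-sizes}]
Part 1. The average of $b$ independent samples has error at most $b^{-1/2}$. For the lower bound, let $\mathbf e_i$ be the standard basis vectors of $\R^N$ and take $\xi_i=\mathbf e_i-\mu$. A weight vector with at most $b$ nonzero entries has $\|w\cdot\xi\|^2=\|w\|^2-1/N\ge1/b-1/N$.

Part 2. Let $k=\kappa(\tau)$ and let $Z$ attain $q=q(k)$. If $q=0$, then $N\le k$ and we use the full batch. Otherwise, let $z_{c(i)}$ be a point of $Z$ nearest to $z_i$, and $d_i=\|z_i-z_{c(i)}\|$. Draw $I_1,\dots,I_k$ independently, each equal to $i$ with probability $\mu_id_i/q$, and put
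\[
w=\sum_i\mu_i\mathbf e_{c(i)}+\frac qk\sum_{t=1}^k\frac{\mathbf e_{I_t}-\mathbf e_{c(I_t)}}{d_{I_t}}.
\]
This is an unbiased scheme of size $2k$. The vector $w\cdot\xi$ has mean zero, and its random part is a sum of $k$ independent vectors of norm at most $q/k$. So the error is at most $q/\sqrt k\le\tau$.

For the lower bound, let $b=b(\K,\tau)$. It suffices to show that $q(2b)\le C_m\tau\sqrt{2b}$, and we may assume that $q(2b)>0$. Take the functions $h_1,\dots,h_{2b}$ of Lemma \ref{lemma-bumps}, and let $\xi_i\in\R^{2b}$ have the coordinates $(h_j(z_i)-\int h_j\,d\mu)/\sqrt2$. Any two of the $\xi_i$ differ in at most two coordinates, so $\Gr(\xi)\in\K$. If a weight vector $w$ has at most $b$ nonzero entries, then at least $b$ of the $h_j$ vanish at all the corresponding data points. Hence $\|w\cdot\xi\|^2\ge b\theta^2/2$. Therefore $\tau\ge\theta\sqrt{b/2}$, which is the required inequality.

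Part 3. Let $b=\lfloor2/\tau\rfloor+1$. By Lemma \ref{lemma-duality}, it suffices to show that every admissible $\xi$ has at most $b+1$ members whose affine hull contains a point of norm at most $2/b<\tau$.

Start with any index $i_0$. Given $i_0,\dots,i_k$, let $y_k$ be the point of least norm in the affine hull of $\xi_{i_0},\dots,\xi_{i_k}$. We are done if $y_k=0$ for some $k\le b$, so assume that this does not happen. Since $\mu\cdot\xi=0$, we can choose $i_{k+1}$ with $\ip{y_k}{\xi_{i_{k+1}}}\le0$. Let $n_k$ be the component of $\xi_{i_{k+1}}-y_k$ orthogonal to the direction space of that affine hull. As $y_k$ is orthogonal to this space too, $\ip{y_k}{n_k}\le-\|y_k\|^2$. The next affine hull contains the line $y_k+\R n_k$. Hence
\[
\|y_{k+1}\|^2\le\|y_k\|^2-\frac{\|y_k\|^4}{\|n_k\|^2},\qquad\text{and so}\qquad\|y_{k+1}\|^{-2}\ge\|y_k\|^{-2}+\|n_k\|^{-2}.
\]
The product $\|n_0\|\cdots\|n_{b-1}\|$ is the volume of the parallelepiped spanned by the vectors $\Lambda(\phi_{i_k}-\phi_{i_0})$, $1\le k\le b$. This is at most $2^b$ times the product of the $b$ largest singular values of $\Lambda$, and hence at most $(2/\sqrt b)^b$. By the inequality of arithmetic and geometric means, $\|y_b\|^{-2}\ge\sum_{k<b}\|n_k\|^{-2}\ge b^2/4$.
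\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
For the rough model, parts 1 and 2 follow from Theorem \ref{THM-fixed}. For the smooth model, part 2 follows from \eqref{eq-lower} with $r=C\ve$ and with $r=1$.

To prove part 1 for the smooth model, put
\[
c_l=\Big(\frac{\min\{2,r_l\}^\beta}{r_l}\Big)^{1/(1+\beta)},\qquad c=\sum_{l=0}^{\ell-1}c_l,\qquad\tau_l=\frac{\ve c_l}{8c},
\]
where $r_l=2^l\ve$. Since $\tau_l\le\min\{2,r_l\}$, we have $b(\K_{r_l},\tau_l)\le\Gamma(\min\{2,r_l\}/\tau_l)^\beta$. So \eqref{eq-cost} is $\lesssim\ve^{-\beta}+\ve^{-1-\beta}c^{1+\beta}$. The $c_l$ form one geometric progression for $r_l\le2$ and a decreasing one for $r_l>2$. Thus $c^{1+\beta}\lesssim1$ if $\beta>1$, $c^{1+\beta}\lesssim\ve^{\beta-1}$ if $\beta<1$, and $c^2\le\ell^2$ if $\beta=1$.

Part 4 and the claim about bounded noise in part 3 are immediate from Proposition \ref{prop-sizes}. Consider the grid. Cutting $[0,1]^m$ into $\lfloor k^{1/m}\rfloor^m$ equal cubes shows that $q(k)\le2\sqrt m\,k^{-1/m}$. Conversely, let $k\le N/2^{m+1}$ and $s=(2k)^{-1/m}/4$, so that $1/n\le2s$. A ball of radius $s$ has measure at most $(2s+1/n)^m\le1/(2k)$, and hence $q(k)\ge s/2$. With $\beta=\frac{2m}{m+2}$, these two estimates give $\kappa(\tau)\lesssim\tau^{-\beta}$ for $\tau\le1$, and $\kappa(\tau)\gtrsim\min\{N,\tau^{-\beta}\}$ for all $\tau>0$, with constants depending only on $m$. Since $N\ge\ve^{-2}\ge\ve^{-\beta}$, part 2 of Proposition \ref{prop-sizes} completes the proof.
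\end{proof}

\end{document}
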